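# Technical Note: Tight Guarantees for Constant Markup Pricing under Substitutable Choice Models

Claude

*Autonomous unpublished manuscript*

We study multi-product pricing under any choice model with positive, continuously differentiable purchase probabilities in which a price increase diverts customers to the other products and to the no-purchase option. The *exit rate* of a product is the rate at which its customers leave the market as its price rises. Suppose that, at each price vector above cost, the exit rates of the products differ by a factor of at most $\kappa$. We show that the best constant markup earns at least a fraction $\rho(\kappa)$ of the optimal profit, where $\rho(\kappa)$ is the value of an explicit game on an interval. We have $\rho(1)=1$, which contains the optimality of constant markups under generalized extreme value (GEV) models with a common price sensitivity. For $1<\kappa\le 3+2\sqrt2$, we have $\rho(\kappa)=\xi e^{1-\xi}$ with $\xi=\ln\kappa/(\kappa-1)$, so that $\rho(2)\approx0.942$. The fraction $\rho(\kappa)$ is the best possible for every $\kappa$. For every rational $\kappa>1$, it is NP-hard to exceed it by any constant, even with unrestricted prices. When the exit rates are also bounded away from zero, the guarantee extends to resource constraints on expected sales, using a randomized constant markup over costs adjusted by bid prices.

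*Key words*: customer choice modeling, constant markup, price optimization, hardness of approximation

## 1. Introduction

A firm that adds the same markup to every unit cost has only one number to choose. Zhang, Rusmevichientong and Topaloglu (2018, Theorem 3.1) prove that this policy is optimal under every GEV model in which the products share one price sensitivity. Their conclusion can fail when the sensitivities differ, when the market has several segments, or when the utilities have some other distribution. It is then natural to ask how much the constant markup can lose, and whether a more elaborate algorithm could guarantee more.

In this paper, we answer both questions without a parametric model. We assume only that demand is smooth and that the products are substitutes. The exit rate of a product is its own-price semi-elasticity multiplied by its diversion ratio to the no-purchase option. The *dispersion* is the largest ratio between the exit rates of two products at the same price vector. It places no limit on how the common level of the rates changes with the prices, or on the strength of substitution among the products. GEV models with a common price sensitivity have dispersion one.

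**Our Contributions:** We show that if the dispersion at prices above cost is at most $\kappa$, then the best constant markup earns at least a fraction $\rho(\kappa)$ of the optimal profit; see Theorem 3.1. We give $\rho(\kappa)$ in closed form for $\kappa\le3+2\sqrt2$, and we locate $1/\rho(\kappa)$ within $0.014$ of $\ln\kappa-1$ for large $\kappa$; see Proposition 3.2. The loss is of second order near $\kappa=1$.

Two consequences follow. Under a unimodality condition, equal exit rates characterize the models in which a constant markup is optimal for all costs; see Corollary 3.3. For finite mixtures of GEV models with bounded sensitivities and no-purchase probabilities bounded below, we obtain a guarantee that holds even against segment-specific prices; see Corollary 3.4.

We show that $\rho(\kappa)$ cannot be improved for any $\kappa$. For rational $\kappa>1$, no polynomial-time algorithm improves on it by a constant unless P $=$ NP; see Theorem 3.7. Both statements already hold for random utility models. Lastly, we extend the guarantee to resource constraints, provided that the exit rates are bounded away from zero and the markup may be randomized; see Theorem 4.1.

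**Literature Review:** Zhang et al. (2018) also treat generating functions that are separable over groups of products with a common sensitivity, and Mai and Jaillet (2019) give robust versions of these results. Gallego and Wang (2014) and Li and Webster (2017) give conditions for unimodality under the nested and paired combinatorial logit models with unequal sensitivities. For logit mixtures, van de Geer and den Boer (2022) and Pham and Mai (2026) give approximation algorithms that run in polynomial time for a fixed number of segments. All of this work relies on the form of the purchase probabilities.

The closest result for general demand is due to Gallego and Berbeglia (2021), who build on Berbeglia and Joret (2020). For substitutes, they show that a constant markup earns at least $1/(1+\ln u)$ of the optimal profit, where $u$ is the ratio of the largest to the smallest optimal markup. Their bound is tight in terms of $u$. Dispersion at most $\kappa$ implies $u\le\kappa$, so their result gives $1/(1+\ln\kappa)$ in our setting. Our constant is strictly larger for every $\kappa>1$.

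Tight bounds for a single price are also known for separate markets with concave profits and common support (Bergemann et al. 2022), and for independent regular valuations (Jin et al. 2019, Cui et al. 2026). The expression $\xi e^{1-\xi}$ is not new. It is the reciprocal of the ratio of Specht (1960), and we recall it from the bounds of Gallego and Topaloglu (2019) for separate segments with exponential demand. Our contribution is that it remains valid under arbitrary substitution and price-dependent exit rates, and that we find the exact constant for all $\kappa$.

Our hard instances are smoothed versions of the cheapest-item customers in Briest (2008), with the negative exponential noise of Alptekinoğlu and Semple (2016). The hardness comes from agnostic learning of monomials (Feldman 2006, Feldman et al. 2012).

**Organization:** Section 2 defines the class of choice models. Section 3 gives the guarantee and the matching negative results. Section 4 adds resource constraints, and Section 5 concludes.

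## 2. Substitutable Choice Models

Let $N=\{1,\dots,n\}$ be the set of products. At prices $p\in\mathbb R^n$, product $i$ is purchased with probability $\Theta_i(p)$. We write $\Theta_T=\sum_{i\in T}\Theta_i$ for $T\subseteq N$, $Q=\Theta_N\le1$, and $\Theta_0=1-Q$. The model is *substitutable* if it has the following three properties.

(*i*) Each $\Theta_i$ is positive and continuously differentiable.

(*ii*) We have $\partial\Theta_j/\partial p_i\ge0$ for all $j\ne i$.

(*iii*) We have $\partial Q/\partial p_i<0$ for all $i$.

All models in this paper are substitutable. The *exit rate* of product $i$ is
$$h_i(p)=-\frac{1}{\Theta_i(p)}\,\frac{\partial Q(p)}{\partial p_i}>0 .$$
The *dispersion* on a set $P\subseteq\mathbb R^n$ is $\sup_{p\in P}\max_{i,j\in N}h_i(p)/h_j(p)$.

**Example 2.1 (Exit Rates)** Let $G$ be a GEV generating function that is twice continuously differentiable on the positive orthant. Thus, $G$ is homogeneous of degree one and $G_{ij}\le0$ for $i\neq j$, where subscripts denote partial derivatives. As in Zhang et al. (2018), we assume that $G_i>0$. With $Y_i=e^{\alpha_i-\beta_ip_i}$ and $\beta_i>0$, the GEV model has $\Theta_i=Y_iG_i(Y)/(1+G(Y))$. Euler's identity gives $Q=G/(1+G)$. The model is substitutable, and
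$$h_i(p)=\beta_i\,\Theta_0(p).$$
Its dispersion is therefore $\max_i\beta_i/\min_i\beta_i$.

Dispersion one also occurs outside this family. Take $\beta_i=\beta$ and add an arbitrary independent random shift to the no-purchase utility, in the spirit of the invariant models of Robertson and Strauss (1981). Then $\Theta_i=\mathbb E[ZY_iG_i/(1+ZG)]$ for a positive random variable $Z$. The exit rate is $\beta\,\mathbb E[Z/(1+ZG)^2]/\mathbb E[Z/(1+ZG)]$, which does not depend on $i$.

Let $c\in\mathbb R^n$ be the unit costs. The markups are $m_i=p_i-c_i$, and the expected profit is $R(p)=\sum_{i}m_i\Theta_i(p)$. We write $\mathbf 1$ for the vector of ones and $\vee$ for the componentwise maximum. The next lemma adapts the extreme-markup argument of Zhang et al. (2018).

**Lemma 2.2 (Extreme Markups)** *(a) If $a\ge0$ satisfies $a\,h_i\le1$ at all prices for all $i$, then $R(p\vee(c+a\mathbf 1))\ge R(p)$ for all $p$. In particular, this holds for $a=0$.*

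*(b) If $p^*$ maximizes $R$ and the dispersion at $p^*$ is at most $\kappa$, then its markups are positive and differ by a factor of at most $\kappa$. If $\kappa=1$, then they all equal $1/h_1(p^*)$.*

*Proof:* If product $i$ has the smallest markup, then property (*ii*) gives
$$\frac{\partial R}{\partial p_i}=\Theta_i+\sum_jm_j\frac{\partial\Theta_j}{\partial p_i}\ \ge\ \Theta_i\,(1-m_ih_i).$$
If it has the largest markup, then the inequality is reversed. Along the path $t\mapsto p\vee(c+t\mathbf 1)$ for $t\le a$, only the products with the smallest markup move, and their markup is $t$. This proves (a). At a maximizer, we have $m_i\ge1/h_i$ for a smallest markup and $m_j\le1/h_j$ for a largest markup. This proves (b). $\square$

## 3. Unconstrained Pricing

We compare the optimal profit with the profit of the best constant markup,
$$R^*=\sup_{p\in\mathbb R^n}R(p),\qquad R^{\mathrm C}=\sup_{t\ge0}\;t\,Q(c+t\mathbf 1).$$
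For $\kappa\ge1$, let $\varphi_\kappa(y)=\max\{y,\kappa y\}$, $f(x)=xe^{-x}$ and $g(x)=xe^{-\kappa x}$. For $x\ge0$ and $s>0$, define
$$K(x,s)=\frac xs\,e^{-\varphi_\kappa(x-s)}=\begin{cases}f(x)/f(s)&\text{if }x\le s,\\ g(x)/g(s)&\text{if }x\ge s.\end{cases}$$
Let $I=[1/\kappa,1]$. The function $f$ increases up to its maximum at $1$, and $g$ decreases after its maximum at $1/\kappa$. Hence, for $s\in I$, the function $K(\cdot,s)$ rises from $0$ to $1$ on $[0,s]$ and then falls to $0$. Our constant is
$$\rho(\kappa)=\max_\mu\,\min_{s\in I}\int K(x,s)\,\mu(dx)=\min_\nu\,\max_{x\in I}\int K(x,s)\,\nu(ds).\tag{1}$$
Here $\mu$ and $\nu$ range over the probability measures on $I$, and the equality is the minimax theorem for a continuous kernel. Note that $\rho(1)=1$.

**Theorem 3.1 (Guarantee for Constant Markups)** *If a substitutable model has dispersion at most $\kappa$ on $\{p:p\ge c\}$, then*
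$$R^{\mathrm C}\ \ge\ \rho(\kappa)\,R^*.$$
*More precisely, let $0<a\le b$, and assume only that the dispersion on the box $c+[a,b]^n$ is at most $\kappa$. Then $\max_{t\in[a,b]}R(c+t\mathbf 1)\ge\rho(\kappa)R(p)$ for every $p$ in the box.*

We prove the theorem in Section 3.1. The next proposition, proved in Appendix A, evaluates the constant.

**Proposition 3.2 (Explicit Formula for the Guarantee)** *Let $\kappa>1$ and $\xi=\ln\kappa/(\kappa-1)$.*

*(a) We have $\rho(\kappa)\ge\xi e^{1-\xi}$, with equality if $\kappa\le3+2\sqrt2$.*

*(b) We have $\dfrac1{\rho(\kappa)}\le\dfrac{\kappa+1}{\kappa-1}\ln\kappa-1<1+\ln\kappa$.*

*(c) As $\kappa\to\infty$, we have $1/\rho(\kappa)\ge\ln\kappa-1-\ln2+e/4-o(1)$, where $\ln 2-e/4<0.014$.*

By part (a), $\rho(\kappa)=1-(1+o(1))(\ln\kappa)^2/8$ as $\kappa\to1$. Table 1 compares our guarantee with the earlier one.

| $\kappa$ | 1.25 | 1.5 | 2 | 3 | 5 |
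|---|---|---|---|---|---|
| $\rho(\kappa)$ | 0.994 | 0.980 | 0.942 | 0.862 | 0.731 |
| $1/(1+\ln\kappa)$ | 0.818 | 0.712 | 0.591 | 0.477 | 0.383 |

**Table 1** Guaranteed fraction of the optimal profit.

The best constant markup is easy to approximate. Suppose that all exit rates lie in $[\underline h,\bar h]$ at prices above cost, with $\underline h>0$. We have
$$\frac{d}{dt}\ln\big(tQ(c+t\mathbf 1)\big)=\frac1t-\frac{\sum_ih_i\Theta_i}{Q},\tag{2}$$
so the best markup lies in $[1/\bar h,1/\underline h]$. Since $Q$ is decreasing, searching a geometric grid with ratio $1+\epsilon$ on this interval loses a factor of at most $1+\epsilon$.

**Corollary 3.3 (Exact Optimality)** *If $h_1=\dots=h_n$ at all prices, then $R^{\mathrm C}=R^*$ for every $c\in\mathbb R^n$. The converse holds provided that, for every $c$, each stationary point of $t\mapsto tQ(c+t\mathbf 1)$ on $(0,\infty)$ is a global maximizer.*

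*Proof:* The first claim is Theorem 3.1 with $\kappa=1$. For the converse, fix $p$, and set $t=Q(p)/\sum_ih_i(p)\Theta_i(p)$ and $c=p-t\mathbf 1$. By (2), the markup $t$ is stationary, so $R(p)=R^{\mathrm C}=R^*$. Hence $0=\partial R(p)/\partial p_i=\Theta_i(p)(1-t\,h_i(p))$ for every $i$. $\square$

Under a GEV model with common sensitivity $\beta$, Lemma 2.2(b) identifies the optimal markup as $1/(\beta\Theta_0(p^*))=1/\beta+R^*$. This is the formula in Theorem 3.1 of Zhang et al. (2018). The next corollary allows any finite number of segments.

**Corollary 3.4 (Mixtures of GEV Models)** *Suppose that each of finitely many segments follows its own GEV model as in Example 2.1, with all price sensitivities in $[\underline\beta,\bar\beta]$. Suppose that each segment has no-purchase probability at least $\theta>0$ at the prices $c+\mathbf 1/\bar\beta$. Then $R^{\mathrm C}$ is at least $\rho\big(\bar\beta/(\theta\underline\beta)\big)$ times the optimal profit from charging a separate price vector to each segment.*

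*Proof:* Regard each pair of a segment and a product as a product with its own price, and weight its purchase probability by the size of the segment. The resulting model is substitutable. Its exit rates are those of the segments, so they are at most $\bar\beta$. By Lemma 2.2(a), we may restrict attention to markups of at least $1/\bar\beta$. There, all exit rates are at least $\theta\underline\beta$. The second statement of Theorem 3.1 now applies. $\square$

For example, suppose that all sensitivities equal $\beta$ and that no segment buys with probability above one half at markup $1/\beta$. Then a single markup earns at least 94% of the profit from fully segmented pricing.

### 3.1 Proof of the Guarantee

The difficulty is that the exit rates have no common scale across price vectors. We therefore choose a trial rate $r$ and adapt a price path to it. Where the exit rates are low relative to $r$, we raise the smallest markups. Where they are high, we lower the largest markups. The path ends at a constant markup. The next lemma bounds the sales at this markup and shows that the markup can be chosen monotonically in $r$.

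**Lemma 3.5 (Comparison with Exponential Demand)** *Let $p$ have markups $m_i\in[a,b]$, and let the dispersion on $c+[a,b]^n$ be at most $\kappa$. Fix $\kappa'>\kappa$ and $\delta>0$. There exist $a=t_0<\dots<t_L=b$, with gaps of at most $\delta$, and $0=\eta_0\le\dots\le\eta_L<\eta_{L+1}=\infty$ such that, for each $k\in\{0,\dots,L\}$ and each finite $r\in[\eta_k,\eta_{k+1}]$,*
$$Q(c+t_k\mathbf 1)\ \ge\ \sum_{i\in N}\Theta_i(p)\,e^{-r\varphi_{\kappa'}(t_k-m_i)}.\tag{3}$$

*Proof:* The exit rates are continuous and positive on the compact box. We can therefore choose a grid that contains every $m_i$, has gaps of at most $\delta$, and is fine enough that
$$h_i(p')\le\kappa'h_j(p'')\quad\text{for all }i,j\tag{4}$$
whenever $p'$ and $p''$ lie in the box and $\|p'-p''\|_\infty$ is at most twice the largest gap.

For $k\le l$, let *node* $(k,l)$ be the price vector with markups $\min\{\max\{m_i,t_k\},t_l\}$. Node $(0,L)$ is $p$, and node $(k,k)$ is $c+t_k\mathbf 1$. For $k<l$, two line segments leave node $(k,l)$.

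- The *raising edge* leads to $(k+1,l)$. It raises the markups of $A=\{i:m_i\le t_k\}$ from $t_k$ to $t_{k+1}$. It is *$r$-admissible* if all exit rates on it are at most $\kappa'r$.
- The *lowering edge* leads to $(k,l-1)$. It lowers the markups of $B=\{i:m_i\ge t_l\}$ from $t_l$ to $t_{l-1}$. It is *$r$-admissible* if all exit rates on it are at least $r$.

No other price changes along either edge. Suppose that a raising edge and a lowering edge share an endpoint, and let $\theta>0$ be the smallest exit rate on the lowering edge. By (4),
$$\text{the raising edge is admissible for all }r\ge\theta,\text{ and the lowering edge for all }r\le\theta.\tag{5}$$

For $r\ge0$, define the benchmark demands $\hat\Theta_i(p')=\Theta_i(p)\,e^{-r\varphi_{\kappa'}(p'_i-p_i)}$, and let $\hat Q=\hat\Theta_N$. An *upper set* of a node is the set of products whose markup at that node is at least some threshold. A node is *$r$-good* if $\Theta_T\ge\hat\Theta_T$ at that node for each of its upper sets $T$. Node $(0,L)$ is $r$-good for all $r$.

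First, we show that an $r$-admissible edge from an $r$-good node ends at an $r$-good node. The markups at the end of an edge are a nondecreasing function of those at the start. Thus, each upper set at the end is an upper set at the start. We parameterize each edge at unit speed in the moving markup.

Consider a raising edge. If $T$ is an upper set of the start node that is disjoint from $A$, then $\hat\Theta_T$ is constant and $\Theta_T$ is nondecreasing by (*ii*). So $\Theta_T\ge\hat\Theta_T$ on the whole edge. This applies to $T=N\setminus A$, and to every upper set of the end node other than $N$. In particular, $\Theta_A\le\hat\Theta_A+(Q-\hat Q)$ on the edge. We also have
$$Q'=-\sum_{i\in A}h_i\Theta_i\ge-\kappa'r\,\Theta_A,\qquad\hat Q'=-\kappa'r\,\hat\Theta_A .$$
Hence $(Q-\hat Q)'\ge-\kappa'r\,(Q-\hat Q)$, and $Q-\hat Q$ stays nonnegative.

Consider a lowering edge. For any $T\supseteq B$, the products outside $T$ lose demand by (*ii*), so
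$$\Theta_T'\ \ge\ Q'=\sum_{i\in B}h_i\Theta_i\ \ge\ r\,\Theta_B,\qquad\hat\Theta_T'=r\,\hat\Theta_B .$$
The set $B$ is an upper set of the start node. Taking $T=B$ shows that $\Theta_B\ge\hat\Theta_B$ on the whole edge. It follows that $\Theta_T-\hat\Theta_T$ is nondecreasing for every $T\supseteq B$. Every nonempty upper set of the end node contains $B$, so the end node is $r$-good.

Second, we use induction on $d=0,\dots,L$. Let $v_k=(k,L-d+k)$ for $k=0,\dots,d$. We claim that there exist $0=\eta_0\le\dots\le\eta_d<\eta_{d+1}=\infty$ such that $v_k$ is $r$-good for all finite $r\in[\eta_k,\eta_{k+1}]$. This holds for $d=0$. Assume that it holds for some $d<L$, and let $w_0,\dots,w_{d+1}$ be the nodes for $d+1$. The lowering edge from $v_k$ ends at $w_k$, and the raising edge ends at $w_{k+1}$. Let $\theta_k$ be the number in (5) for these two edges, and let $\eta'_{k+1}$ be its projection onto $[\eta_k,\eta_{k+1}]$. Set $\eta'_0=0$ and $\eta'_{d+2}=\infty$. Fix $k\le d+1$ and a finite $r\in[\eta'_k,\eta'_{k+1}]$.

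*Case 1:* Assume that $r<\eta_k$. Then $k\ge1$ and $r\ge\eta_k'\ge\eta_{k-1}$, so $v_{k-1}$ is $r$-good. Since $\eta'_k<\eta_k$, we have $\theta_{k-1}\le\eta'_k\le r$. The raising edge from $v_{k-1}$ is admissible.

*Case 2:* Assume that $r>\eta_k$. Then $k\le d$ and $r\le\eta'_{k+1}\le\eta_{k+1}$, so $v_k$ is $r$-good. Since $\eta'_{k+1}>\eta_k$, we have $\theta_k\ge\eta'_{k+1}\ge r$. The lowering edge from $v_k$ is admissible.

*Case 3:* Assume that $r=\eta_k$, so that $k\le d$. If $k=0$, then $r=0$ and the lowering edge from $v_0$ is admissible. Otherwise, both $v_{k-1}$ and $v_k$ are $r$-good. By (5), at least one of the two edges entering $w_k$ is admissible.

In each case, $w_k$ is $r$-good, which completes the induction. For $d=L$, the upper set $N$ at node $(k,k)$ gives (3). $\square$

*Proof of Theorem 3.1:* We begin with the second statement. Let $U=\max_{t\in[a,b]}R(c+t\mathbf 1)$, and apply Lemma 3.5. In the $(t,r)$ plane, join the vertical pieces $\{t_k\}\times[\eta_k,\eta_{k+1}]$ by the horizontal pieces $[t_{k-1},t_k]\times\{\eta_k\}$. The result is a staircase along which both coordinates are nondecreasing and $tr$ runs continuously from $0$ to $\infty$. For $x\in I$, let $(t(x),r(x))$ be its point with $t(x)r(x)=x$. Both functions are nondecreasing. Since their product is $x$, both are continuous.

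Fix $x\in I$, and write $t=t(x)$ and $r=r(x)$. There is a $k$ with $t_k\le t\le t_k+\delta$ and $r\in[\eta_k,\eta_{k+1}]$. Since $rt\le1$, we have
$$r\varphi_{\kappa'}(t_k-m_i)\le r\varphi_{\kappa'}(t-m_i)\le r\varphi_\kappa(t-m_i)+\kappa'-\kappa .$$
Also, $t\,e^{-r\varphi_\kappa(t-m_i)}=m_iK(x,rm_i)$ and $t\le(1+\delta/a)t_k$. Thus, (3) yields
$$(1+\delta/a)\,e^{\kappa'-\kappa}\,U\ \ge\ \sum_{i\in N}m_i\Theta_i(p)\,K(x,r(x)m_i)\qquad\text{for all }x\in I.\tag{6}$$

We claim that, for each $i$, there is an $s_i\in I$ such that $K(x,r(x)m_i)\ge K(x,s_i)$ for all $x\in I$. If $t(x)<m_i$ throughout $I$, then $K(x,r(x)m_i)=f(x)/f(r(x)m_i)\ge f(x)/f(1)$, and we take $s_i=1$. If $t(x)>m_i$ throughout $I$, then the same argument with $g$ allows us to take $s_i=1/\kappa$. Otherwise, continuity gives an $s_i\in I$ with $t(s_i)=m_i$, so that $r(s_i)m_i=s_i$. By the monotonicity of $t(\cdot)$ and $r(\cdot)$,
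$$x\le r(x)m_i\le s_i\le1\ \text{ if }x\le s_i,\qquad x\ge r(x)m_i\ge s_i\ge1/\kappa\ \text{ if }x\ge s_i .$$
The claim follows because $f$ increases on $(0,1]$ and $g$ decreases on $[1/\kappa,\infty)$.

Substitute the claim into (6) and integrate against an optimal $\mu$ in (1). We obtain $(1+\delta/a)e^{\kappa'-\kappa}U\ge\rho(\kappa)R(p)$. Letting $\delta\to0$ and $\kappa'\to\kappa$ proves the second statement. By Lemma 2.2(a) and continuity, $R^*$ is the supremum of $R$ over prices with positive markups. The first statement follows. $\square$

### 3.2 Tightness and Hardness

Fix $\kappa>1$, set all costs to zero, and let $\tau>0$. For $s\in I$, let $D_s(t)=e^{-s-\varphi_\kappa(t-s)}$ for $t\ge0$ and $D_s(t)=1$ for $t<0$. This is a survival function with hazard rate $1$ on $(0,s)$ and $\kappa$ on $(s,\infty)$. It satisfies $tD_s(t)=f(s)K(t,s)$ for $t\ge0$.

A customer of *class* $(s,S)$ considers only the products in the nonempty set $S\subseteq N$. She values product $i\in S$ at $V-\tau E_i$. Here $V$ has survival function $D_s$, each $E_i$ is standard exponential, and all these variables are independent. She buys the product with the largest surplus if that surplus is positive. A *class model* is a finite mixture of classes in which every product is considered with positive probability. It is a random utility model. We prove the next lemma in Appendix B.

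**Lemma 3.6 (Class Models)** *Every class model is substitutable and has all exit rates in $[1,\kappa]$ at prices $p\ge0$. At such prices, the profit from class $(s,S)$ is within $\kappa\tau$ of $f(s)K(\min_{i\in S}p_i,\,s)$.*

**Theorem 3.7 (The Guarantee is Best Possible)** *Fix $\kappa>1$ and $\epsilon_0>0$.*

*(a) There is a class model with $R^{\mathrm C}\le(\rho(\kappa)+\epsilon_0)R^*$.*

*(b) Let $\kappa$ be rational. Unless P $=$ NP, no polynomial-time algorithm takes an explicitly listed class model with rational data and always returns prices $p$ with $R(p)\ge(\rho(\kappa)+\epsilon_0)R^*$.*

For class models, $Q(t\mathbf 1)$ is a sum of elementary one-dimensional integrals. The grid search described after (2) therefore attains $\rho(\kappa)-\epsilon$ in polynomial time, and $\rho(\kappa)$ is their exact approximation threshold.

Part (b) uses Theorem 1.1 of Feldman et al. (2012), which states the following. *For every constant $\delta>0$, given labeled examples in $\{0,1\}^d$ such that some monomial agrees with a fraction $1-\delta$ of them, it is NP-hard to find a halfspace that agrees with a fraction $1/2+\delta$ of them.* A monomial is a conjunction of literals. Monomials and constant functions are halfspaces.

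*Proof of Theorem 3.7:* Write $\rho=\rho(\kappa)$, and choose $\epsilon\in(0,1/2)$ with $(\rho+3\epsilon)/(1-2\epsilon)<\rho+\epsilon_0$. Discretizing an optimal $\nu$ in (1) gives points $s_1<\dots<s_J$ in $I$ and positive weights $\nu_j$ that sum to one, such that
$$\sum_j\nu_jK(x,s_j)\le\rho+\epsilon\qquad\text{for all }x\ge0.\tag{7}$$
The inequality extends beyond $I$ because each $K(\cdot,s_j)$ is unimodal with its peak in $I$.

Let a customer have *type* $j$ with probability $\pi_j=\gamma\nu_j/f(s_j)$, where $\gamma$ normalizes the probabilities. Take $\tau\le\gamma\epsilon/\kappa$. By continuity, we may take $s_j$, $\pi_j$ and $\tau$ to be rational. A customer of type $j$ has class $(s_j,S_j)$ for a random set $S_j$. Writing $M_j=\min_{i\in S_j}p_i$, Lemma 3.6 gives
$$\Big|\,R(p)/\gamma-\sum_j\nu_j\,\mathbb E\,K(M_j,s_j)\Big|\le\epsilon\qquad\text{for all }p\ge0.\tag{8}$$
For part (a), take $J$ products and $S_j=\{j\}$. The prices $p_j=s_j$ earn at least $\gamma(1-\epsilon)$. By (7), every constant markup earns at most $\gamma(\rho+2\epsilon)$.

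For part (b), fix a positive rational $\delta\le\epsilon/(8J)$. Take a list of examples and a monomial $T^*$, unknown to us, that agrees with a fraction $1-\delta$ of them. If one label has frequency at least $1/2+\delta$, then a constant function solves the learning problem. So assume that both frequencies are within $\delta$ of $1/2$.

For a set $T$ of literals, let $P_+(T)$ be the fraction of positive examples that falsify some literal in $T$. Define $P_-(T)$ in the same way for negative examples. Then $P_+(T^*)\le4\delta$ and $P_-(T^*)\ge1-4\delta$. Moreover, the conjunction of $T$ has agreement at least $\frac12(1+P_-(T)-P_+(T))-\delta$. It is therefore enough to find $T$ with
$$P_-(T)-P_+(T)\ge4\delta.\tag{9}$$

Let the products be $J$ disjoint copies of the $2d$ literals. To form $S_j$, draw one example for each copy $l$, independently. The example is uniform among the positive examples if $l<j$, and uniform among the negative examples if $l\ge j$. Put into $S_j$ the literals of copy $l$ that this example falsifies. Discard any product that is never considered. Since $J$ is constant, this class model has polynomial size.

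First, we bound the optimal profit from below. Charge $s_l$ for the literals of $T^*$ in copy $l$, and charge $1$ for all other products. We have $M_j=s_j$ whenever the examples drawn for the copies $l<j$ satisfy $T^*$ and the example drawn for copy $j$ does not. This event has probability at least $1-4J\delta$. By (8), $R^*\ge\gamma(1-2\epsilon)$.

Second, suppose that an algorithm returns $p$ with $R(p)\ge(\rho+\epsilon_0)R^*$. By Lemma 2.2(a), we may assume that $p\ge0$. Let $T_{l,t}$ be the set of literals whose price in copy $l$ is at most $t$. There are polynomially many such sets, so we can test them all for (9). Assume, for a contradiction, that none satisfies (9). The distribution function $F_j$ of $M_j$ satisfies
$$1-F_j(t)=\prod_{l<j}\big(1-P_+(T_{l,t})\big)\prod_{l\ge j}\big(1-P_-(T_{l,t})\big).$$
Consecutive expressions differ in one factor, so $F_j\le F_{j+1}+4\delta$. Hence the distribution function $\tilde F_j=\max_{l\le j}F_l$ is uniformly within $4J\delta$ of $F_j$. Since $\tilde F_1\le\dots\le\tilde F_J$, the quantile coupling gives random variables $y_1\ge\dots\ge y_J\ge0$ with these distributions. The function $K(\cdot,s_j)$ has total variation $2$, so integration by parts gives
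$$\mathbb E\,K(M_j,s_j)\le\mathbb E\,K(y_j,s_j)+8J\delta .$$

Fix a realization. Because $y_j$ is nonincreasing in $j$ and $s_j$ is increasing, the $J$ intervals with endpoints $y_j$ and $s_j$ intersect pairwise. They therefore have a common point $x$. By unimodality, $K(y_j,s_j)\le K(x,s_j)$ for every $j$. Now (7) and (8) give $R(p)\le\gamma(\rho+3\epsilon)<(\rho+\epsilon_0)R^*$, which is a contradiction. Thus, some $T_{l,t}$ satisfies (9), and we have solved an NP-hard problem in polynomial time. $\square$

## 4. Constrained Pricing

We now limit the expected use of finitely many resources, as in Gallego and van Ryzin (1997). Let $\mathbf A$ be a nonnegative matrix of resource consumptions, and let $C$ be a vector of positive capacities per customer. We allow the benchmark to use any random price vector $\tilde p$:
$$V^*=\sup\big\{\mathbb E\,R(\tilde p)\ :\ \mathbf A\,\mathbb E\,\Theta(\tilde p)\le C\big\}.$$

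**Theorem 4.1 (Constant Markup over Bid Prices)** *Suppose that, on $\{p:p\ge c\}$, the dispersion is at most $\kappa$ and all exit rates are at least some $\underline h>0$. Then there exist bid prices $\lambda\ge0$ and a random scalar $\tilde t\ge0$ such that $\tilde p=c+\mathbf A^\top\lambda+\tilde t\,\mathbf 1$ satisfies*
$$\mathbf A\,\mathbb E\,\Theta(\tilde p)\le C\qquad\text{and}\qquad\mathbb E\,R(\tilde p)\ge\rho(\kappa)V^*.$$
*If $t\mapsto tQ(z+t\mathbf 1)$ has a unique maximizer on $[0,\infty)$ for every $z\ge c$, then $\tilde t$ can be taken to be deterministic.*

*Proof:* For a cost vector $z\ge c$, let $R_z^*$ and $R_z^{\mathrm C}$ be the corresponding unconstrained values. Theorem 3.1 gives $R_z^{\mathrm C}\ge\rho(\kappa)R_z^*$. By (2), every best constant markup lies in $H=[0,1/\underline h]$. In particular, $R^*$ is finite. Choose $\Lambda>R^*/\min_\ell C_\ell$.

For a vector $\lambda$ with entries in $[0,\Lambda]$ and a probability measure $\sigma$ on $H$, let $z=c+\mathbf A^\top\lambda$ and $q=\int\Theta(z+t\mathbf 1)\,\sigma(dt)$. Map $(\lambda,\sigma)$ to the set of pairs $(\lambda',\sigma')$ in the same domain such that $\lambda'$ maximizes $\lambda'^\top(\mathbf Aq-C)$ and $\sigma'$ maximizes $\int tQ(z+t\mathbf 1)\,\sigma'(dt)$. With the weak topology on measures, the domain is a compact convex subset of a locally convex Hausdorff space. The correspondence has a closed graph and nonempty convex values. It therefore has a fixed point $(\lambda,\sigma)$ (Glicksberg 1952). Let $\tilde t$ have distribution $\sigma$. Then
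$$\mathbb E\,R(\tilde p)=\lambda^\top\mathbf Aq+R_z^{\mathrm C},$$
so that $\lambda^\top\mathbf Aq\le R^*$.

If $(\mathbf Aq)_\ell>C_\ell$ for some $\ell$, then $\lambda_\ell=\Lambda$ and $\lambda^\top\mathbf Aq\ge\Lambda C_\ell>R^*$, which is impossible. Thus $\mathbf Aq\le C$. The maximality of $\lambda$ then gives $\lambda^\top\mathbf Aq=\lambda^\top C$. Every feasible random price vector earns at most $\lambda^\top C+R_z^*$. Therefore,
$$\mathbb E\,R(\tilde p)\ge\lambda^\top C+\rho(\kappa)R_z^*\ge\rho(\kappa)V^*.$$
Lastly, $\sigma$ is supported on the maximizers of $t\mapsto tQ(z+t\mathbf 1)$, which proves the final claim. $\square$

## 5. Conclusions

The optimality of constant markups under GEV models with a common sensitivity is the case $\kappa=1$ of a statement about all substitutable choice models. The dispersion of the exit rates determines the worst-case loss of a constant markup, and also the worst-case loss of every polynomial-time algorithm unless P $=$ NP.

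Some limitations remain. For $\kappa>3+2\sqrt2$, we characterize $\rho(\kappa)$ through (1) and bound it, but we do not give a closed form. Particular families of models may admit better constants. Theorem 4.1 is an existence result for resource constraints, and it does not extend the convex market-share formulation of Zhang et al. (2018). Finding a comparable guarantee under general convex constraints on sales is a natural next step.

## References

Alptekinoğlu, A., J. H. Semple. 2016. The exponomial choice model: A new alternative for assortment and price optimization. *Operations Research* **64**(1) 79–93.

Berbeglia, G., G. Joret. 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* **82** 681–720.

Bergemann, D., F. Castro, G. Weintraub. 2022. Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior* **131** 275–291.

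Briest, P. 2008. Uniform budgets and the envy-free pricing problem. *Proceedings of ICALP*.

Cui, T., M. L. Hamilton, J. Lamperski, K. Ganjizadeh Tari. 2026. Unit-demand pricing for min-buying customers. arXiv:2610.17450.

Feldman, V. 2006. Optimal hardness results for maximizing agreements with monomials. *Proceedings of the IEEE Conference on Computational Complexity*.

Feldman, V., V. Guruswami, P. Raghavendra, Y. Wu. 2012. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing* **41**(6) 1558–1590. arXiv:1012.0729.

Gallego, G., G. Berbeglia. 2021. Bounds and heuristics for multi-product personalized pricing. arXiv:2102.03038.

Gallego, G., H. Topaloglu. 2019. *Revenue Management and Pricing Analytics*. Springer.

Gallego, G., G. J. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* **45**(1) 24–41.

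Gallego, G., R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* **62**(2) 450–461.

Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* **3** 170–174.

Jin, Y., P. Lu, Q. Qi, Z. G. Tang, T. Xiao. 2019. Tight approximation ratio of anonymous pricing. *Proceedings of STOC*. arXiv:1811.00763.

Li, H., S. Webster. 2017. Optimal pricing of correlated product options under the paired combinatorial logit model. *Operations Research* **65**(5) 1215–1230.

Mai, T., P. Jaillet. 2019. Robust product-line pricing under generalized extreme value models. arXiv:1912.09552.

Pham, H. G., T. Mai. 2026. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

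Robertson, C. A., D. J. Strauss. 1981. A characterization theorem for random utility variables. *Journal of Mathematical Psychology* **23** 184–189.

Specht, W. 1960. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift* **74** 91–98.

van de Geer, R., A. V. den Boer. 2022. Price optimization under the finite-mixture logit model. *Management Science* **68**(10).

Zhang, H., P. Rusmevichientong, H. Topaloglu. 2018. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* **66**(6) 1559–1570.

## Appendix A: Proof of Proposition 3.2

*Part (a).* We have $1/\kappa<\xi<1$ and $e^{(\kappa-1)\xi}=\kappa$. Hence, for all $s\in I$,
$$K(\xi,s)\ge\min\Big\{\frac{f(\xi)}{f(1)},\frac{g(\xi)}{g(1/\kappa)}\Big\}=\min\{\xi e^{1-\xi},\ \kappa\xi e^{1-\kappa\xi}\}=\xi e^{1-\xi}.$$
Taking $\mu$ to be the point mass at $\xi$ gives the lower bound.

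For the upper bound, let $\nu$ put mass $\omega$ at $1$ and mass $1-\omega$ at $1/\kappa$. On $I$, the integral in (1) becomes
$$\Phi(x)=\omega\,xe^{1-x}+(1-\omega)\,\kappa xe^{1-\kappa x}.$$
In the interior of $I$, the derivative $\Phi'(x)$ has the sign of $\frac{\omega}{(1-\omega)\kappa}-\psi(x)$, where $\psi(x)=\frac{\kappa x-1}{1-x}e^{-(\kappa-1)x}$. Choose $\omega\in(0,1)$ so that $\Phi'(\xi)=0$. We have
$$(\ln\psi)'(x)=(\kappa-1)\left[\frac1{(\kappa x-1)(1-x)}-1\right].$$
If $\kappa\le3+2\sqrt2$, then $(\kappa x-1)(1-x)\le(\kappa-1)^2/(4\kappa)\le1$, so $\psi$ is nondecreasing. Thus, $\xi$ maximizes $\Phi$, and $\rho(\kappa)\le\Phi(\xi)=\xi e^{1-\xi}$.

*Part (b).* Consider the positive measure $\mu(dx)=\frac{\kappa+1-\kappa x}{(\kappa-1)x}\,dx$ on $I$. The functions $(\kappa+1-\kappa x)e^{-x}$ and $(\kappa+1-\kappa x)e^{-\kappa x}$ have antiderivatives $(\kappa x-1)e^{-x}$ and $(x-1)e^{-\kappa x}$, respectively. Splitting the integral at $s$, we get
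$$\int K(x,s)\,\mu(dx)=\frac{(\kappa s-1)+(1-s)}{(\kappa-1)s}=1\qquad\text{for all }s\in I .$$
The total mass of $\mu$ is $\frac{\kappa+1}{\kappa-1}\ln\kappa-1$. Normalizing $\mu$ gives the first inequality. The second follows from $\ln\kappa<\kappa-1$.

*Part (c).* Let $\kappa>3+2\sqrt2$, and let $s_-<s_+$ be the roots of $(\kappa s-1)(1-s)=1$. Both lie in $I$, and $s_-s_+=2/\kappa$. Define
$$w(s)=\frac{(\kappa s-1)(1-s)-1}{(\kappa-1)s^3},\qquad u(s)=\frac{(\kappa s-1)e^{s}}{(\kappa-1)s^2},\qquad v(s)=\frac{(1-s)e^{\kappa s}}{(\kappa-1)s^2}.$$
Then $u'(s)=-w(s)e^s$ and $v'(s)=w(s)e^{\kappa s}$. The function $w$ is nonnegative on $[s_-,s_+]$ and negative on the rest of $I$. Let $\nu$ have density $s\,w(s)$ on $[s_-,s_+]$, an atom of mass $u(s_+)/e$ at $1$, and an atom of mass $v(s_-)/(e\kappa)$ at $1/\kappa$.

Fix $x\in I$, and let $\Psi(y)=u(y)e^{-x}+v(y)e^{-\kappa x}$. Direct integration gives $\int K(x,s)\,\nu(ds)=x\,\Psi(\bar x)$, where $\bar x$ is the projection of $x$ onto $[s_-,s_+]$. We have
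$$\Psi(x)=\frac1x,\qquad\Psi'(y)=w(y)\big(e^{\kappa(y-x)}-e^{y-x}\big).$$
Since $w\le0$ between $x$ and $\bar x$ whenever they differ, we obtain $\Psi(\bar x)\le\Psi(x)$. Thus $\int K(x,s)\,\nu(ds)\le1$ on $I$. By (1), $1/\rho(\kappa)$ is at least the total mass of $\nu$, which is
$$\frac{(\kappa+1)\ln(s_+/s_-)-2\kappa(s_+-s_-)}{\kappa-1}+\frac{u(s_+)}e+\frac{v(s_-)}{e\kappa}.$$
As $\kappa\to\infty$, we have $s_+\to1$ and $\kappa s_-\to2$. The three terms are $\ln(\kappa/2)-2+o(1)$, $1+o(1)$ and $e/4+o(1)$, respectively. $\square$

## Appendix B: Proof of Lemma 3.6

Fix a class $(s,S)$. Let $Z=\min_{j\in S}(p_j+\tau E_j)$, and let $\iota$ be the minimizing product, which is almost surely unique. The customer buys $\iota$ exactly when $V>Z$. For $i\in S$, the purchase probability of this class is
$$\Theta_i(p)=\mathbb E\big[D_s(Z);\,\iota=i\big]=\frac1\tau\int_{p_i}^\infty D_s(t)\exp\Big(-\frac1\tau\sum_{j\in S}(t-p_j)^+\Big)\,dt .$$
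This expression is positive, continuously differentiable, and nondecreasing in $p_j$ for $j\ne i$.

We have $Q=\mathbb E\,D_s(Z)$. Since $D_s$ is Lipschitz and $Z$ has a density, dominated convergence gives
$$-\frac{\partial Q}{\partial p_i}=\mathbb E\big[-D_s'(Z);\,\iota=i\big]>0 .$$
If $p\ge0$, then $Z>0$ and $D_s(Z)\le-D_s'(Z)\le\kappa D_s(Z)$ almost surely. Hence $\Theta_i\le-\partial Q/\partial p_i\le\kappa\Theta_i$. These inequalities also hold for $i\notin S$, where all three terms vanish, and they are preserved by mixing. This proves the first claim.

For the second claim, let $p\ge0$, let $M=\min_{i\in S}p_i$, and let $j$ be a fixed product attaining this minimum. The profit from the class is $\mathbb E[p_\iota D_s(Z)]$, and $M\le p_\iota\le Z\le M+\tau E_j$. Therefore,
$$MD_s(M)\,e^{-\kappa\tau E_j}\ \le\ p_\iota D_s(Z)\ \le\ (M+\tau E_j)\,D_s(M).$$
We have $\mathbb E\,e^{-\kappa\tau E_j}\ge1-\kappa\tau$, $D_s(M)\le1$, and $MD_s(M)=f(s)K(M,s)\le1$. Taking expectations shows that the profit is within $\kappa\tau$ of $f(s)K(M,s)$. $\square$
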